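\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\IA}{\mathbb A}
\newcommand{\IB}{\mathbb B}
\newcommand{\IC}{\mathbb C}
\newcommand{\IS}{\mathbb S}
\newcommand{\1}{\mathbf 1}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Exact rates for momentum stochastic gradient descent]{Exact convergence rates and noise thresholds for momentum stochastic gradient descent under overparametrization}
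\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study momentum stochastic gradient descent (MSGD) with fixed hyperparameters on non-convex objectives that satisfy a Polyak-\L ojasiewicz inequality with constant $L$ along the iterates, when the variance of the noise is at most $\sigma$ times the loss. Under the assumptions of Gess and Kassing, we more than double their range of learning rates with exponential convergence, and on their range we find the exact noise threshold. We then determine the worst-case almost sure rate when the objective is twice differentiable at the limit point. It solves an explicit algebraic equation and is attained in dimension four. For $C^2$-objectives the same rate holds in expectation: near a minimum for all step-sizes and, under a moment condition, on every bounded domain for small step-sizes. This raises the small step-size exponent from $2(\sqrt\kappa-\sqrt{\kappa-1})\sqrt L$ to the optimal value $2\sqrt L$, where $\kappa\ge 9/8$ is the condition number. Tuned MSGD has local complexity $\sqrt\kappa+\sigma/L$, against $\kappa+\sigma/L$ without momentum.
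\end{abstract}

\maketitle

\section{Introduction}

Training a model in supervised learning amounts to minimizing an average loss $f:\R^d\to[0,\infty)$ whose gradient is only available through random samples. If the model is overparametrized, it can fit all the data. The minimal loss is then zero, and the sampling noise fades together with the loss, so that stochastic gradient descent (SGD) can converge exponentially fast with a constant step-size.

In practice SGD is usually combined with momentum. Gess and Kassing \cite{GK} proved exponential convergence of the resulting scheme without any convexity. Their result leaves two questions open: for which hyperparameters does the scheme converge, and what is its true rate?

We work in their setting. Throughout, $f$ is differentiable, $\nabla f$ is $C_L$-Lipschitz and $\inf f=0$. On a filtered probability space $(\Omega,(\cF_n)_{n\in\N_0},\cF,\P)$, the MSGD scheme with step-size $\gamma>0$ and friction $\mu\in(0,1/\gamma]$ is
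\begin{equation}\label{eq:MSGD}
\begin{split}
X_{n+1}&=X_n+\gamma V_{n+1},\\
V_{n+1}&=V_n-\gamma\mu V_n-\gamma\nabla f(X_n)+\gamma D_{n+1},
\end{split}
\end{equation}
where $X_0,V_0\in L^2(\Omega,\cF_0)$ and the $D_n$ are $L^2$-martingale differences. This is the heavy ball method with learning rate and momentum
\[
\alpha:=\gamma^2,\qquad \beta:=1-\gamma\mu\in[0,1).
\]
We fix $L\in(0,C_L]$, $\sigma\ge0$ and a Borel set $\cD\subset\R^d$, and put $\kappa=C_L/L$, $\IA_n=\{X_0,\dots,X_n\in\cD\}$ and $\IA_\infty=\bigcap_n\IA_n$. Our standing assumption is
\begin{equation}\label{eq:H}
|\nabla f|^2\ge 2Lf\ \text{ on }\cD,\qquad \E[|D_{n+1}|^2|\cF_n]\le\sigma f(X_n)\ \text{ on }\IA_n .
\end{equation}
The first condition is the Polyak-\L ojasiewicz inequality (PL-inequality).

To define the rates, set for $\rho>\beta$
\[
\lambda_\pm(\rho)=\frac1\alpha\Bigl(1+\beta\pm\frac{\rho+\beta}{\sqrt\rho}\Bigr),\qquad k(\rho)=\frac{\rho+\beta}{2(\rho-\beta)} .
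\]
For $0<l\le c$, let $R(l,c)$ be the infimum of all $\rho>\beta$ with
\begin{equation}\label{eq:R}
\lambda_-(\rho)<l,\quad c<\lambda_+(\rho),\quad \bigl(l-\lambda_-(\rho)\bigr)\bigl(\lambda_+(\rho)-c\bigr)>\sigma c\,k(\rho).
\end{equation}
Our results are expressed through
\[
\rho_*:=R(L,C_L),\qquad \rho_\circ:=\max\bigl(R(L,L),R(C_L,C_L)\bigr)\le\rho_*
\]
and
\[
\sigma_*:=\frac{\lambda_+(1)-C_L}{\kappa\,k(1)}=2L\,\frac{1-\beta}{1+\beta}\Bigl(\frac{2(1+\beta)}{\alpha C_L}-1\Bigr).
\]
The following theorem summarizes the main results.

\begin{theorem}[See Theorems~\ref{thm:stab}, \ref{thm:as}, \ref{thm:global} and \ref{thm:sharp}]\label{thm:intro}
Assume \eqref{eq:H}.
\begin{enumerate}
\item[(i)] Let $\alpha C_L<2(1-\beta)(1+\beta)^2/(1+\beta^2)$ and $\sigma<\bar\sigma$, with $\bar\sigma>0$ given by \eqref{eq:S}. Then $\E[\1_{\IA_{n-1}}f(X_n)]$ decays exponentially, and $X_n$ has a limit $X_\infty$ almost surely on $\IA_\infty$. If $\alpha C_L\le1-\beta^2$, then $\bar\sigma=\sigma_*$. Convergence can fail whenever $\sigma\ge\sigma_*$ or $\alpha C_L\ge4(1-\beta)$.
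\item[(ii)] Under the conditions of (i), almost surely on the part of $\IA_\infty$ where $\nabla f$ is differentiable at $X_\infty$,
\[
\limsup_{n\to\infty}f(X_n)^{1/n}\le\rho_*<1 .
\]
Where $X_\infty$ is also an interior point of $\cD$, the bound improves to $\rho_\circ$.
\item[(iii)] If $f\in C^2$, $\cD$ is bounded, the moment condition \eqref{eq:mom} holds and $\gamma\le\bar\gamma$, then
\[
\limsup_{n\to\infty}\E[\1_{\IA_{n-1}}f(X_n)]^{1/n}\le\rho_* .
\]
Here $\bar\gamma>0$ depends only on $L$, $C_L$, $\mu$ and the noise constants.
\item[(iv)] The rates in (ii) and (iii) are attained by quadratic functions.
\end{enumerate}
\end{theorem}

We compare this with \cite[Theorem~1.1]{GK}. For $\beta>0$, that theorem gives convergence only if $\alpha C_L<1-\beta^2$ and $\sigma<\sigma_*$, and its contraction factor is never smaller than $\rho_*$; see Remark~\ref{rem:comp}. Part~(i) more than doubles this range of learning rates under the same assumptions. The gain in the rate is unbounded in $\kappa$. For $\gamma\to0$ and $\kappa\ge9/8$, the exponent in the time $n\gamma$ given by \cite[Theorem~3.2]{GK} for optimized friction is $2(\sqrt\kappa-\sqrt{\kappa-1})\sqrt L\approx\sqrt{L/\kappa}$. Ours is $2\sqrt L$.

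Near a minimum of a $C^2$-function, the rates remain valid for hyperparameters that admit no global guarantee. This gives acceleration in the presence of noise.

\begin{theorem}[See Theorems~\ref{thm:as}, \ref{thm:local} and Corollary~\ref{cor:tune}]\label{thm:intro2}
Assume \eqref{eq:H}, and let $f$ be $C^2$ near an interior point $y$ of $\cD$ with $f(y)=0$. Choose $\mu=\sqrt L$ and $\gamma=(\sqrt{C_L}+\sigma/\sqrt L)^{-1}$. Then, with a probability that tends to one as the starting value $(X_0,V_0)\in\R^{2d}$ tends to $(y,0)$, the scheme converges and
\[
\limsup_{n\to\infty}f(X_n)^{1/n}\le\rho_\circ\le1-\frac1{2(\sqrt\kappa+\sigma/L)} .
\]
No choice of hyperparameters achieves $\rho_\circ<1-6/(\sqrt\kappa+\sigma/L)$, and none with $\beta=0$ achieves $\rho_\circ<1-6/(\kappa+\sigma/L)$.
\end{theorem}

Assumption \eqref{eq:H} does not give the PL-inequality on a neighborhood of $X_\infty$, so the minima need not form a manifold there. We therefore linearize the recursion for the \emph{gradient} instead of the position. The loss turns out to be controlled by those spectral components of the gradient that the noiseless scheme damps faster than the target rate (Lemma~\ref{lem:loss}), and only these components enter our Lyapunov function. A second difficulty is that $X_\infty$ is not adapted, so one cannot simply expand around it. We use L\'evy's zero-one law to replace it by nearby points that are known at time $n$.

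Some questions remain open. The differentiability in (ii) cannot be dropped (Remark~\ref{rem:nondiff}), and we do not determine the best rate without it. For $\beta>0$ and $\alpha C_L>1-\beta^2$, our necessary and sufficient conditions for convergence differ. Negative momentum, $\gamma\mu>1$, is not treated.

\smallskip
\textbf{Overview of the literature:}
Polyak \cite{Pol} computed the local rate of the heavy ball method at a non-degenerate minimum. This accelerated rate does not hold globally for strongly convex functions \cite{GTD}, and no first order method accelerates globally on the PL class \cite{YFL}. For smooth non-convex functions, the customary condition for convergence of the noiseless method is $\alpha C_L<2(1-\beta)$, see \cite{ZK,OCBP}. Lyapunov functions with a gradient-velocity cross term were used for the heavy ball ODE in \cite{PS,AGV} and for MSGD in \cite{GK}. SGD under \eqref{eq:H} was analyzed by Wojtowytsch \cite{Woj}.

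The closest results concern functions that are at least $C^2$ and satisfy the PL-inequality on a full neighborhood of a minimum. They rely on the manifold structure of the minima established by Rebjock and Boumal \cite{RB}. Kassing and Weissmann \cite{KW} obtained Polyak's rate for the noiseless heavy ball method and $f\in C^4$. Kassing and Kruse \cite{KK} found the optimal almost sure rate of SGD for $f\in C^2$ under the noise condition in \eqref{eq:H}. These two rates are the cases $\sigma=0$ and $\beta=0$ of $\rho_\circ$. Feng and Yuan \cite{FY} treated Nesterov's method and the heavy ball ODE without noise for $f\in C^2$. They first prove a coarse rate and then linearize at the limit, and our proof of Theorem~\ref{thm:intro}(ii) has the same two stages. Acceleration under further geometric conditions is studied in \cite{GW,Her}. To our knowledge, no sharp rate under the PL-inequality was known when both momentum and noise are present, and for $\sigma>0$ the rate $\rho_*$ is new even for SGD.

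For quadratic objectives, second moment analyses of momentum methods are well established \cite{GLZX,PP}, as is acceleration for large batches \cite{BCW}. For convex objectives, a complexity of the form $\sqrt\kappa+\sigma/L$ is achieved by other accelerated schemes \cite{WS,IJLL}.

\smallskip
\textbf{Structure of the paper:}
Section~\ref{sec:land} collects estimates on the noise and on the loss near a minimum. Section~\ref{sec:MSGD} states and proves the upper bounds. Section~\ref{sec:sharp} constructs the matching examples.

\smallskip
\textbf{Notation:}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B_r(y)$ for open balls. Functions of symmetric matrices are defined by the spectral theorem. The letter $K$ denotes a deterministic constant that does not depend on $n$ and may change from line to line. We drop the argument of $\lambda_\pm$ and $k$ when $\rho$ is fixed.

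\section{Loss landscape and noise near a global minimum}\label{sec:land}

The model case for \eqref{eq:H} is least squares regression on a finite data set, see \cite[Section~2]{GK}. On a set where the Jacobian of the model is bounded, every sampled gradient is bounded by a multiple of $\sqrt f$. Hence $|D_{n+1}|^2\le Kf(X_n)$ holds there surely, and higher moments of the noise are controlled as well. Averaging over $B$ independent samples divides $\sigma$ by $B$.

We return to the general setting. Since $0\le f(x-\nabla f(x)/C_L)\le f(x)-|\nabla f(x)|^2/(2C_L)$, we have the standard bound
\begin{equation}\label{eq:inv}
|\nabla f|^2\le2C_Lf\quad\text{on }\R^d .
\end{equation}
Put
\[
U_n=\gamma V_n,\quad g_n=\nabla f(X_n),\quad e_n=f(X_n)+|U_n|^2,\quad \hat e_n=e_n+|U_{n+1}|^2 .
\]
Each $e_n$ is integrable, and \eqref{eq:MSGD} reads
\[
X_{n+1}=X_n+U_{n+1},\qquad U_{n+1}=\beta U_n-\alpha g_n+\alpha D_{n+1}.
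\]
By convexity of $|\cdot|^2$,
\begin{equation}\label{eq:U}
\E[|U_{n+1}|^2|\cF_n]\le\beta|U_n|^2+\frac{\alpha^2}{1-\beta}|g_n|^2+\alpha^2\sigma f(X_n)\quad\text{on }\IA_n .
\end{equation}
Together with \eqref{eq:inv} and Taylor's formula, this gives
\begin{equation}\label{eq:e}
e_{n+1}\le K\hat e_n,\qquad\text{and}\qquad \E[\hat e_n|\cF_n]\le Ke_n\ \text{ on }\IA_n .
\end{equation}

We treat two cases in parallel, indexed by $\bullet\in\{*,\circ\}$. In case $*$ the PL-inequality is used only at the iterates, and in case $\circ$ it is also used around them. Let $\Lambda_*=[0,C_L]$ and $\Lambda_\circ=\{0\}\cup[L,C_L]$, and let $\cH_\bullet$ be the compact set of symmetric $d\times d$ matrices with spectrum in $\Lambda_\bullet$.

\begin{lemma}\label{lem:hess}
If $f(y)=0$ and $\nabla f$ is differentiable at $y$, then $\Hess f(y)\in\cH_*$. If the PL-inequality also holds near $y$, then $\Hess f(y)\in\cH_\circ$.
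\end{lemma}

\begin{proof}
The Hessian is symmetric and has norm at most $C_L$. For a unit eigenvector $v$ with eigenvalue $\lambda$, we have $2f(y+tv)=\lambda t^2+o(t^2)$ and $|\nabla f(y+tv)|^2=\lambda^2t^2+o(t^2)$. Hence $\lambda\ge0$, and the PL-inequality gives $\lambda^2\ge L\lambda$.
\end{proof}

Let $H\in\cH_\bullet$, $\eta\in(0,1]$, $x\in\cD$ and $e\ge f(x)$. We call $(x,e)$ \emph{$(H,\eta)$-regular} if
\begin{equation}\label{eq:lin}
|\nabla f(x+h)-\nabla f(x)-Hh|\le\eta\bigl(|h|+\sqrt e\bigr)
\end{equation}
for all $|h|\le\sqrt e/\eta$ and if, in case $\circ$, the PL-inequality holds at $x+h$ for all these $h$. This is a Borel condition on $(x,e,H)$. For $\theta\in(0,L)$, define continuous functions $\psi_\bullet:\Lambda_\bullet\to[0,\infty)$ by
\[
\psi_*(\lambda)=\frac{1-\theta/\max(\lambda,\theta)}{2(L-\theta)},\qquad \psi_\circ(0)=0,\quad\psi_\circ(\lambda)=\frac1{2\lambda}\ \text{ for }\lambda\ge L .
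\]

\begin{lemma}\label{lem:loss}
There are $K,\eta_0>0$, depending only on $L,C_L,\theta$, such that for $\eta\le\eta_0$ every $(H,\eta)$-regular pair $(x,e)$ satisfies
\[
f(x)\le\langle\nabla f(x),\psi_\bullet(H)\nabla f(x)\rangle+K\sqrt\eta\,e .
\]
\end{lemma}

\begin{proof}
Write $g=\nabla f(x)$, so that $|g|^2\le2C_Le$. Integrating \eqref{eq:lin} gives, for $|h|\le\sqrt e/\eta$,
\begin{equation}\label{eq:tay}
\bigl|f(x+h)-f(x)-\langle g,h\rangle-\tfrac12\langle h,Hh\rangle\bigr|\le\eta|h|\bigl(|h|+\sqrt e\bigr).
\end{equation}
All vectors $h$ used below are in this range if $\eta_0$ is small.

In case $*$, let $H_\theta=\max(H,\theta)$ and $h=-H_\theta^{-1}g$. Since $H\le H_\theta$ and $f(x+h)\ge0$, \eqref{eq:tay} yields $\langle g,H_\theta^{-1}g\rangle\le2f(x)+K\eta e$. With the PL-inequality at $x$ we obtain
\[
2(L-\theta)f(x)\le|g|^2-\theta\langle g,H_\theta^{-1}g\rangle+K\eta e,
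\]
which proves the claim.

In case $\circ$, let $\Pi$ be the orthogonal projection onto $\ker H$. For $h=-\eta^{-1/2}\Pi g$, \eqref{eq:tay} gives $0\le f(x)-\eta^{-1/2}|\Pi g|^2+Ke$, so $|\Pi g|^2\le K\sqrt\eta\,e$. Next take $h=-2\psi_\circ(H)g$. Then $g+Hh=\Pi g$, and \eqref{eq:lin} shows $|\nabla f(x+h)|^2\le K\sqrt\eta\,e$. By \eqref{eq:tay} and the PL-inequality at $x+h$,
\[
f(x)-\langle g,\psi_\circ(H)g\rangle-K\eta e\le f(x+h)\le K\sqrt\eta\,e.\qedhere
\]
\end{proof}

\section{Convergence rates for momentum stochastic gradient descent}\label{sec:MSGD}

We first record some properties of the rates. On $(\beta,\infty)$, the function $\lambda_-$ decreases strictly to $-\infty$, $\lambda_+$ increases strictly to $\infty$, and $k$ is non-increasing. Hence \eqref{eq:R} holds exactly when $\rho>R(l,c)$. Also, $R$ is non-increasing in $l$ and non-decreasing in $c$. Since $\lambda_-(1)=0$,
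\begin{equation}\label{eq:thr}
\rho_*<1\iff\sigma<\sigma_*,\qquad\qquad\rho_\circ<1\iff\sigma<\kappa\sigma_* .
\end{equation}
If $\sigma>0$, then \eqref{eq:R} fails as $\rho\downarrow\beta$, because $k\to\infty$ if $\beta>0$ and $\lambda_+-\lambda_-\to0$ if $\beta=0$. In that case $R(l,c)>\beta$, and at $\rho=R(l,c)$ the first two inequalities in \eqref{eq:R} hold and the third becomes an equality.

We now state the results of this section, all under assumption \eqref{eq:H}. Let
\[
\phi(s)=1+2s+2\min(s,0)^2,\qquad \bar A=\frac{2(1-\beta)(1+\beta)^2}{1+\beta^2}.
\]
On $[-\frac1{1+\beta},\frac1{1-\beta}]$, the map $\tau\mapsto(1-\beta^2)(1-(1-\beta)\tau)/\phi(\beta\tau)$ decreases strictly from $\bar A$ to $0$, and it equals $1-\beta^2$ at $\tau=0$. So if $\alpha C_L<\bar A$, there is a unique $\tau$ in the interior of this interval with
\begin{equation}\label{eq:tau}
\alpha C_L\,\phi(\beta\tau)=(1-\beta^2)M,\qquad M:=1-(1-\beta)\tau>0 .
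\end{equation}
Put $P:=1+(1+\beta)\tau>0$. Our stability condition is
\begin{equation}\label{eq:S}
\alpha C_L<\bar A\qquad\text{and}\qquad\sigma<\bar\sigma:=2LP/M .
\end{equation}

\begin{theorem}\label{thm:stab}
Let $\alpha C_L<\bar A$. Then $\bar\sigma\le\sigma_*$, with equality if $\alpha C_L\le1-\beta^2$ or $\beta=0$. If \eqref{eq:S} holds and
\[
\delta=1-\tfrac1{10}\,\alpha P\,(1-\sigma/\bar\sigma)\min(L,\mu^2)\in(0,1),
\]
then there is $K=K(\gamma,\mu,L,C_L,\sigma)$ such that for all $j>n\ge0$
\[
\E[\1_{\IA_{j-1}}e_j|\cF_n]\le K\delta^{j-n}e_n\quad\text{on }\IA_n .
\]
Moreover, $X_n$ converges almost surely on $\IA_\infty$ to a zero of $f$.
\end{theorem}

The factor $\delta$ is not optimized. The next three theorems give the sharp rates.

\begin{theorem}\label{thm:as}
Almost surely on the event that $\IA_\infty$ occurs and $X_n$ has a limit $X_\infty$, the following holds. Suppose that
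\begin{enumerate}
\item[(a)] $f$ is $C^2$ near $X_\infty$, or
\item[(b)] \eqref{eq:S} holds and $\nabla f$ is differentiable at $X_\infty$.
\end{enumerate}
Then
\[
\limsup_{n\to\infty}\bigl(f(X_n)+|X_n-X_\infty|^2\bigr)^{1/n}\le
\begin{cases}\rho_\circ,&\text{if }X_\infty\in\operatorname{int}\cD,\\ \rho_*,&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:local}
Let $f(y)=0$ and let $f$ be $C^2$ near $y$. Set $\bullet=\circ$ if $y\in\operatorname{int}\cD$ and $\bullet=*$ otherwise, and let $\rho_\bullet<\rho<1$. There are $r,K>0$, independent of $X_0$ and $V_0$, such that the events $\IA_n^r=\{X_0,\dots,X_n\in\cD\cap B_r(y)\}$ satisfy
\[
\E[\1_{\IA^r_{n-1}}e_n]\le K\rho^n\,\E[e_0],\qquad n\in\N,
\]
and $X_n$ converges almost surely on $\IA^r_\infty=\bigcap_n\IA_n^r$. If $y\in\operatorname{int}\cD$ and $X_0\in B_{r/2}(y)$, then $\P(\IA^r_\infty)\ge1-K\,\E[e_0]^{1/2}$.
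\end{theorem}

For small step-sizes, the starting point need not be close to a minimum.

\begin{theorem}\label{thm:global}
Let $f\in C^2$ and $\mu>0$. There is $p=p(L,C_L,\mu)\ge2$ such that for every $\sigma_p\ge0$ there is $\bar\gamma=\bar\gamma(L,C_L,\mu,\sigma,\sigma_p)>0$ with the following property. If $\gamma\le\bar\gamma$,
\begin{equation}\label{eq:mom}
X_0,V_0\in L^{2p}\quad\text{and}\quad\E[|D_{n+1}|^{2p}|\cF_n]\le\sigma_pf(X_n)^p\ \text{ on }\IA_n\text{ for all }n,
\end{equation}
then
\[
\limsup_{n\to\infty}\E[\1_{\IA_{n-1}}f(X_n)]^{1/n}\le\rho_\bullet<1
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $\bullet=*$ and $\cD$ is bounded;
\item[(ii)] $\bullet=\circ$, $\cD$ is bounded and the PL-inequality holds on a neighborhood of $\overline\cD$;
\item[(iii)] $\bullet=\circ$, $\cD=\R^d$ and $\Hess f$ is uniformly continuous.
\end{enumerate}
\end{theorem}

Finally, we evaluate the rates for small and for tuned step-sizes.

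\begin{corollary}\label{cor:tune}
Let $N=\sqrt\kappa+\sigma/L$.
\begin{enumerate}
\item[(i)] For fixed $\mu$ and $\bullet\in\{*,\circ\}$,
\[
\lim_{\gamma\to0}\frac{-\log\rho_\bullet}\gamma=m(\mu):=\mu-\sqrt{\max(\mu^2-4L,0)} .
\]
The maximal value is $m(2\sqrt L)=2\sqrt L$.
\item[(ii)] If $\mu=\sqrt L$ and $\gamma=1/(N\sqrt L)$, then $\rho_\circ<1-1/(2N)$.
\item[(iii)] For all hyperparameters, $\rho_\circ\ge1-6/N$. If $\beta=0$, then $\rho_\circ\ge1-6/(\kappa+\sigma/L)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:comp}
We relate the conditions of \cite[Theorem~3.4]{GK} to ours. In terms of the parameters $a,b\ge0$ used there and $s=\frac b2+C_L\gamma(1+\frac{a\gamma}2)$, they include
\[
s\beta^2\le\tfrac b2\delta_{\rm GK},\qquad\text{where }\delta_{\rm GK}=\beta(1+a\gamma-2s\gamma),
\]
and convergence is obtained if $\delta_{\rm GK}<1$. For $\beta>0$ this forces $\delta_{\rm GK}>0$ and $(1-\beta^2)s>C_L\gamma(1+\frac{a\gamma}2)$. Hence
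\[
1+a\gamma>2s\gamma>\frac{\alpha C_L(2+a\gamma)}{1-\beta^2},
\]
so $\alpha C_L<1-\beta^2<\bar A/2$. The proof in \cite{GK} does not use that $\cD$ is open, so it applies to the examples of Theorem~\ref{thm:sharp}. Thus these conditions also imply $\sigma<\sigma_*$, and the resulting contraction factor is at least $\rho_*$.

By Theorem~\ref{thm:sharp}(ii), even for $\sigma=0$ the bound $\bar A$ cannot be raised above $\min(2(1+\beta),4(1-\beta))$. The ratio of $\bar A$ to this number is always at least $4/5$. It tends to $1$ as $\beta\to0$ or $\beta\to1$, and it exceeds $0.997$ for $\beta=0.9$.
\end{remark}

\subsection{Lyapunov estimates}

We use a Lyapunov function of the same form as in \cite{GK}. The larger range comes from letting the coefficient of the cross term become negative, which happens when $\alpha C_L>1-\beta^2$.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
The definitions of $P$ and $M$ give
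\begin{gather}
(1+\beta)P+(1-\beta)M=2(1+2\beta\tau),\qquad(1-\beta)P+(1+\beta)M=2,\label{eq:PM1}\\
PM=1+2\beta\tau-(1-\beta^2)\tau^2.\label{eq:PM2}
\end{gather}
By \eqref{eq:tau}, $\alpha C_L(1+2\beta\tau)\le(1-\beta^2)M$, with equality if $\beta\tau\ge0$. By the first identity in \eqref{eq:PM1}, this is the inequality $\bar\sigma\le\sigma_*$. The second identity gives $(1-\beta)P\le2$, so $\delta\in(0,1)$ under \eqref{eq:S}.

Define
\[
E_n=f(X_n)+\beta\tau\langle g_n,U_n\rangle+\frac{\beta^2M}{2\alpha}|U_n|^2 .
\]
By \eqref{eq:tau} and \eqref{eq:PM2}, $\nu:=|\tau|\sqrt{\alpha C_L/M}<1$. By \eqref{eq:inv} and Young's inequality,
\begin{equation}\label{eq:coer}
|\beta\tau\langle g_n,U_n\rangle|\le\nu\Bigl(f(X_n)+\frac{\beta^2M}{2\alpha}|U_n|^2\Bigr).
\end{equation}
For $\zeta(t)=f(x+th)$ and $s\ge-1$, we have
\[
\zeta(1)+s\zeta'(1)-\zeta(0)-(1+s)\zeta'(0)=\int_0^1(1+s-t)\zeta''(t)\,dt\le\frac{C_L}2\phi(s)|h|^2,
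\]
because $\zeta'$ is $C_L|h|^2$-Lipschitz and $2\int_0^1|1+s-t|\,dt=\phi(s)$. Taking $s=\beta\tau$, $x=X_n$, $h=U_{n+1}$ and using \eqref{eq:tau}, we get
\[
E_{n+1}\le f(X_n)+(1+\beta\tau)\langle g_n,U_{n+1}\rangle+\frac M{2\alpha}|U_{n+1}|^2 .
\]
Now take conditional expectations. The coefficient of $\langle g_n,U_n\rangle$ is $\beta(1+\beta\tau-M)=\beta\tau$, and that of $|g_n|^2$ is $-\alpha(1+\beta\tau-M/2)=-\alpha P/2$. With $\Delta=1-\sigma/\bar\sigma$, we obtain on $\IA_n$
\[
\E[E_{n+1}|\cF_n]\le E_n-\frac\alpha2\bigl(P|g_n|^2-M\sigma f(X_n)\bigr)\le E_n-\frac{\alpha P\Delta}2|g_n|^2 .
\]
On $\IA_n$ we also have $\sigma f(X_n)\le\frac PM|g_n|^2$, so \eqref{eq:U} and \eqref{eq:PM1} give
\[
\E[|U_{n+1}|^2|\cF_n]\le\beta|U_n|^2+\frac{2\alpha^2}{(1-\beta)M}|g_n|^2 .
\]
Set $\tilde E_n=E_n+\vartheta|U_n|^2$ with $\vartheta=(1-\beta)PM\Delta/(8\alpha)\le M/(4\alpha)$. By \eqref{eq:coer},
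\[
(1-\nu)f(X_n)+\vartheta|U_n|^2\le\tilde E_n\le2f(X_n)+\frac{5M}{4\alpha}|U_n|^2 .
\]
Since $(1-\beta)^2=\alpha\mu^2$, we conclude that on $\IA_n$
\[
\E[\tilde E_{n+1}|\cF_n]\le\tilde E_n-\frac{\alpha LP\Delta}2f(X_n)-(1-\beta)\vartheta|U_n|^2\le\delta\tilde E_n .
\]
As $\tilde E_n\ge0$ and the events $\IA_n$ decrease, iteration proves the stated estimate. Jensen's inequality then gives a constant $K_0$ with
\begin{equation}\label{eq:len}
\E\Bigl[\1_{\IA_\infty}\sum_{j>n}\sqrt{e_j}\,\Big|\,\cF_n\Bigr]\le K_0\sqrt{e_n}\quad\text{on }\IA_n .
\end{equation}
Since $|X_j-X_{j-1}|\le\sqrt{e_j}$ and $f(X_j)\le e_j$, the last assertion follows.
\end{proof}

\subsection{Spectral Lyapunov estimates}

For $\rho>\beta$ and $\lambda\in\R$, write $t_\lambda=1+\beta-\alpha\lambda$. Then
\begin{equation}\label{eq:prod}
\alpha^2(\lambda-\lambda_-)(\lambda_+-\lambda)=\frac{(\rho+\beta)^2}\rho-t_\lambda^2,
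\end{equation}
and therefore
\begin{equation}\label{eq:Sl}
S(\lambda):=\frac{\alpha^2}{2k}(\lambda-\lambda_-)(\lambda_+-\lambda)=\rho-\frac{\beta^2}\rho-t_\lambda^2\,\frac{\rho-\beta}{\rho+\beta}.
\end{equation}
By \eqref{eq:prod}, the quadratic form
\[
q_\lambda(z,z')=z^2-\frac{2\beta t_\lambda}{\rho+\beta}zz'+\frac{\beta^2}\rho z'^2
\]
is non-negative for $\lambda\in[\lambda_-,\lambda_+]$. Comparing coefficients shows that it solves the discrete Lyapunov equation
\begin{equation}\label{eq:lyap}
q_\lambda(t_\lambda z-\beta z',z)=\rho\,q_\lambda(z,z')-S(\lambda)z^2 .
\end{equation}

Given $\eta\in(0,1]$ and an adapted $\cH_\bullet$-valued process $(H_n)_{n\in\N_0}$, we define the events
\begin{align*}
\IB_n&=\{(X_n,e_n)\text{ is }(H_n,\eta)\text{-regular}\},\\
\IC_{n+1}&=\{\|H_{n+1}-H_n\|\le\eta\}\cap\{|g_{n+1}-g_n-H_nU_{n+1}|\le\eta(|U_{n+1}|+\sqrt{e_n})\}.
\end{align*}

\begin{proposition}\label{prop:step}
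Let $\rho_\bullet<\rho<1$. There are $\eta\in(0,1]$ and $c_0,K>0$ such that for every adapted $\cH_\bullet$-valued process $(H_n)$ there is an adapted process $(W_n)$ with $0\le W_n\le Ke_n$ and
\begin{equation}\label{eq:step}
\E[\1_{\IC_{n+1}}W_{n+1}|\cF_n]\le\rho W_n-c_0e_n\quad\text{on }\IA_n\cap\IB_n .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: weights.} In case $*$ we have $0<\lambda_-<L$, and by \eqref{eq:R} we can fix $\theta\in(\lambda_-,L)$ with $(L-\theta)(\lambda_+-C_L)>\sigma C_Lk$. In both cases the support of $\psi=\psi_\bullet$ is then a compact subset of $(\lambda_-,\lambda_+)$. Thus $w=\psi/S$, extended by zero outside this support, is continuous and non-negative on $\Lambda_\bullet$. We claim that
\begin{equation}\label{eq:gain}
c_1:=1-\sigma\alpha^2\max_{\lambda\in\Lambda_\bullet}\lambda^2w(\lambda)>0 .
\end{equation}
In case $*$, for $\lambda\in[\theta,C_L]$,
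\[
\sigma\alpha^2\lambda^2w(\lambda)=\frac{\sigma k\lambda(\lambda-\theta)}{(L-\theta)(\lambda-\lambda_-)(\lambda_+-\lambda)}\le\frac{\sigma kC_L}{(L-\theta)(\lambda_+-C_L)}<1 .
\]
In case $\circ$, for $\lambda\in[L,C_L]$,
\[
\sigma\alpha^2\lambda^2w(\lambda)=\frac{\sigma k\lambda}{(\lambda-\lambda_-)(\lambda_+-\lambda)}<1,
\]
because $(\lambda-\lambda_-)(\lambda_+-\lambda)-\sigma k\lambda$ is concave in $\lambda$ and positive at $L$ and $C_L$.

\emph{Step 2: the linearized step.} Let $H\in\cH_\bullet$ have eigenvalues $\lambda_i$, and let $g^i,u^i$ be the coordinates of $g,u\in\R^d$ in an orthonormal eigenbasis. Set
\[
Q_H(g,u)=\sum_{i=1}^dw(\lambda_i)\,q_{\lambda_i}(g^i,g^i-\lambda_iu^i)\ge0 .
\]
The blocks of this quadratic form are continuous functions of $H$, so they are bounded and uniformly continuous on $\cH_\bullet$. If $\bar u=\beta u-\alpha g$ and $\bar g=g+H\bar u$, then
\[
\bar g^i-\lambda_i\bar u^i=g^i,\qquad\bar g^i=t_{\lambda_i}g^i-\beta(g^i-\lambda_iu^i).
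\]
Hence \eqref{eq:lyap} gives $Q_H(\bar g,\bar u)=\rho Q_H(g,u)-\langle g,\psi(H)g\rangle$. Also $Q_H(Hv,v)=\langle v,H^2w(H)v\rangle$ for every $v\in\R^d$. For $\vartheta>0$ put
\begin{align*}
W_n&=Q_{H_n}(g_n,U_n)+\vartheta|U_n|^2,\\
\tilde W_{n+1}&=Q_{H_n}(g_n+H_nU_{n+1},U_{n+1})+\vartheta|U_{n+1}|^2 .
\end{align*}
Then $0\le W_n\le Ke_n$ by \eqref{eq:inv}. The argument of $Q_{H_n}$ in $\tilde W_{n+1}$ is $(\bar g,\bar u)+\alpha(H_nD_{n+1},D_{n+1})$, where $(\bar g,\bar u)$ is formed from $(g_n,U_n)$, and the second summand is conditionally centered. So \eqref{eq:gain}, \eqref{eq:U} and \eqref{eq:inv} give, on $\IA_n$,
\begin{align*}
\E[\tilde W_{n+1}|\cF_n]\le{}&\rho W_n-\langle g_n,\psi(H_n)g_n\rangle+(1-c_1+K\vartheta)f(X_n)\\
&-\vartheta(\rho-\beta)|U_n|^2,
\end{align*}
with $K$ independent of $\vartheta$. Fix $\vartheta$ with $K\vartheta\le c_1/2$, and let $2c_0=\min(c_1/2,\vartheta(\rho-\beta))$. For $\eta\le\eta_0$, Lemma~\ref{lem:loss} yields
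\[
\E[\tilde W_{n+1}|\cF_n]\le\rho W_n-(2c_0-K\sqrt\eta)e_n\quad\text{on }\IA_n\cap\IB_n,
\]
with $K$ independent of $\eta$.

\emph{Step 3: the error.} On $\IC_{n+1}$ we have $|g_{n+1}-g_n-H_nU_{n+1}|\le2\eta\sqrt{\hat e_n}$ and $\|H_{n+1}-H_n\|\le\eta$. All vectors entering $W_{n+1}$ and $\tilde W_{n+1}$ have norm at most $K\sqrt{\hat e_n}$. Since $\tilde W_{n+1}\ge0$, it follows that
\[
\1_{\IC_{n+1}}W_{n+1}\le\tilde W_{n+1}+\eps(\eta)\hat e_n
\]
for a deterministic $\eps(\eta)$ that tends to $0$ as $\eta\to0$. By \eqref{eq:e}, \eqref{eq:step} holds for small $\eta$.
\end{proof}

We will use Proposition~\ref{prop:step} in the following form. Let $(\IS_n)_{n\ge n_0}$ be decreasing events with $\IS_n\in\cF_n$, $\IS_n\subset\IA_n\cap\IB_n$ and $\IS_{n+1}\subset\IC_{n+1}$. Then
\[
\E[\1_{\IS_{n+1}}W_{n+1}]\le\rho\,\E[\1_{\IS_n}W_n]-c_0\E[\1_{\IS_n}e_n].
\]
Multiplying by $\rho^{n_0-n-1}$ and summing gives
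\begin{equation}\label{eq:sum}
\sum_{n\ge n_0}\rho^{n_0-n}\,\E[\1_{\IS_n}e_n]\le K\,\E[\1_{\IS_{n_0}}e_{n_0}]<\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
On the event in question, $U_n\to0$ and hence $D_n\to\nabla f(X_\infty)$. The martingale $\sum_{j\le n}D_j/j$ has bounded predictable quadratic variation on this event, so it converges there almost surely. This forces $\nabla f(X_\infty)=0$. By the PL-inequality, $f(X_\infty)=0$ and $e_n\to0$.

Fix $\bullet$. In case $\circ$ we consider only outcomes with $X_\infty\in\operatorname{int}\cD$. If $\rho_\bullet\ge1$, there is nothing to prove. Otherwise it suffices to show $e_n=o(\rho^n)$ for each rational $\rho\in(\rho_\bullet,1)$, because $|X_n-X_\infty|\le\sum_{j>n}\sqrt{e_j}$.

Take $\eta$ from Proposition~\ref{prop:step} and a countable dense set $\cH'\subset\cH_\bullet$. For $H\in\cH'$, let $H_n\equiv H$ and apply \eqref{eq:sum}, for each $n_0$, to
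\[
\IS_n=\IA_n\cap\bigcap_{n_0\le j\le n}\IB_j\cap\bigcap_{n_0<j\le n}\IC_j .
\]
We find that $e_n=o(\rho^n)$ almost surely on the part of $\IA_\infty$ where
\begin{equation}\label{eq:ev}
\text{for some $H\in\cH'$, the event $\IB_n\cap\IC_{n+1}$ occurs for all large $n$.}
\end{equation}
It remains to verify \eqref{eq:ev}.

(a): By Lemma~\ref{lem:hess}, there is $H\in\cH'$ with $\|\Hess f-H\|\le\eta$ on a ball around $X_\infty$. In case $\circ$ we take this ball inside $\cD$. Since $X_n\to X_\infty$ and $e_n\to0$, \eqref{eq:ev} follows.

(b): Let $\eta'=\eta/(1+4K_0)$, with $K_0$ from \eqref{eq:len}. For $H\in\cH'$ and rational $s>0$, let $Z_{H,s}$ be the set of $y$ such that, for all $|h|\le s$,
\[
|\nabla f(y+h)-Hh|\le\eta'|h|
\]
and, in case $\circ$, the PL-inequality holds at $y+h$. These countably many sets are closed. By Lemma~\ref{lem:hess}, one of them contains $X_\infty$ whenever $\nabla f$ is differentiable there. So we may fix a non-empty $Z=Z_{H,s}$ and work on the event $\mathbb F=\IA_\infty\cap\{X_\infty\in Z\}$.

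On $\mathbb F$ we have $\dist(X_n,Z)\le|X_n-X_\infty|$, and the left-hand side is $\cF_n$-measurable. Hence \eqref{eq:len} implies
\[
\dist(X_n,Z)\,\P(\mathbb F|\cF_n)\le K_0\sqrt{e_n}\quad\text{on }\IA_n .
\]
By L\'evy's zero-one law, $\P(\mathbb F|\cF_n)\to1$ almost surely on $\mathbb F$. Therefore, almost surely on $\mathbb F$ and for all large $n$, there is $y_n\in Z$ with $|X_n-y_n|\le2K_0\sqrt{e_n}\le s/2$. For $|h|\le s/2$ we then have
\[
|\nabla f(X_n+h)-g_n-Hh|\le\eta'\bigl(|h|+2|X_n-y_n|\bigr)\le\eta\bigl(|h|+\sqrt{e_n}\bigr),
\]
and in case $\circ$ the PL-inequality holds at $X_n+h$. Since $\sqrt{e_n}/\eta$ and $|U_{n+1}|$ are eventually at most $s/2$, this proves \eqref{eq:ev}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $\eta$ from Proposition~\ref{prop:step} and $H_n\equiv\Hess f(y)\in\cH_\bullet$. For $n\ge1$, we have $e_n\le(4+C_L/2)r^2$ on $\IA_n^r$. By continuity of the Hessian, for small $r$ we get $\IA_n^r\subset\IB_n$ and $\IA^r_{n+1}\subset\IC_{n+1}$ for all $n\ge1$. In case $\circ$ we also require $B_r(y)\subset\cD$. Now \eqref{eq:sum} with $n_0=1$ and \eqref{eq:e} give $\E[\1_{\IA_n^r}e_n]\le K\rho^n\E[e_0]$ for $n\ge0$. Another use of \eqref{eq:e} gives the stated estimate. Consequently,
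\[
\E\Bigl[\sum_{n\ge1}\1_{\IA^r_{n-1}}|U_n|\Bigr]\le K\,\E[e_0]^{1/2},
\]
which implies convergence on $\IA^r_\infty$. If $B_r(y)\subset\cD$ and $X_0\in B_{r/2}(y)$, the sum is at least $r/2$ outside $\IA^r_\infty$. Markov's inequality completes the proof.
\end{proof}

\subsection{The small step-size case}

Away from the minima, Proposition~\ref{prop:step} gives no information. We control this region by a high moment of $e_n$, which decays faster than the rate we want to prove.

\begin{lemma}\label{lem:mom}
There are $p$ and $\bar\gamma$, with the dependencies stated in Theorem~\ref{thm:global}, such that \eqref{eq:mom} and $\gamma\le\bar\gamma$ imply $\rho_*<1$ and $\E[\1_{\IA_n}e_n^p]\le K\beta^n$ for all $n$.
\end{lemma}

\begin{proof}
Let $\gamma\le\min(1,\frac1{2\mu})$. Except in the last sentence, the constants in this proof depend only on $L,C_L,\mu,\sigma_p$. We use the Lyapunov function of \cite{GK},
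\[
F_n=af(X_n)+\langle g_n,V_n\rangle+\tfrac b2|V_n|^2,\qquad b=2C_L/\mu,\quad a=b+\mu .
\]
Since $ab\ge2C_L$, \eqref{eq:inv} gives $|\langle g_n,V_n\rangle|\le2^{-1/2}(af(X_n)+\frac b2|V_n|^2)$. So $F_n$ is comparable to $f(X_n)+|V_n|^2$, and there is $m_0=m_0(L,C_L,\mu)>0$ with $|g_n|^2+C_L|V_n|^2\ge m_0F_n$ on $\IA_n$. Set $p=\max(2,2\mu/m_0)$.

By the Lipschitz continuity of $\nabla f$,
\[
F_{n+1}\le af(X_n)+(1+a\gamma)\langle g_n,V_{n+1}\rangle+\bigl(\tfrac b2+C_L\gamma+\tfrac a2C_L\gamma^2\bigr)|V_{n+1}|^2 .
\]
Insert \eqref{eq:MSGD}. By the choice of $a$ and $b$, the coefficient of $\gamma$ on the right is $\langle g_n+bV_n,D_{n+1}\rangle-|g_n|^2-C_L|V_n|^2$. Thus $0\le F_{n+1}\le F_n+\xi$ on $\IA_n$, where
\[
\xi=-m_0\gamma F_n+\gamma\langle g_n+bV_n,D_{n+1}\rangle+K\gamma^2(F_n+|D_{n+1}|^2).
\]
By \eqref{eq:mom}, on $\IA_n$ we have $\E[\xi|\cF_n]\le(-m_0\gamma+K\gamma^2)F_n$ and $\E[|\xi|^j|\cF_n]\le K\gamma^jF_n^j$ for $j\in\{2,p\}$. Taylor's formula gives
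\[
(F_n+\xi)^p\le F_n^p+pF_n^{p-1}\xi+K(F_n^{p-2}\xi^2+|\xi|^p).
\]
Hence, on $\IA_n$ and for $\gamma\le\mu/K$,
\[
\E[F_{n+1}^p|\cF_n]\le(1-pm_0\gamma+K\gamma^2)F_n^p\le(1-\mu\gamma)F_n^p=\beta F_n^p .
\]
Also $\sigma_*\to\infty$ as $\gamma\to0$, so $\rho_*<1$ for small $\gamma$ by \eqref{eq:thr}. Iterating the last display and using $e_n\le KF_n$ and $F_0\in L^p$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Take $p,\bar\gamma$ from Lemma~\ref{lem:mom} and let $\rho_\bullet<\rho<1$, so that $\rho>\beta$. By \eqref{eq:e}, it suffices to show that $\E[\1_{\IA_n}e_n]\le K\rho^n$.

Let $Z=\{y\in\overline\cD:f(y)=0\}$. If $\cD$ is bounded and $Z$ is empty, then $f$ is bounded away from zero on $\cD$. In that case $e_n\le Ke_n^p$ on $\IA_n$, and Lemma~\ref{lem:mom} gives the claim. In all other cases,
\begin{equation}\label{eq:dist}
\sup\{\dist(x,Z):x\in\cD,\ f(x)\le\ell\}\to0\quad\text{as }\ell\to0 .
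\end{equation}
For bounded $\cD$ this follows from compactness. For $\cD=\R^d$, apply \eqref{eq:len} to gradient descent started at $x$, that is, with $\beta=\sigma=0$, $\alpha=1/C_L$ and $V_0=0$. This gives $\dist(x,Z)\le K\sqrt{f(x)}$.

Let $\pi(x)$ be a Borel choice of a nearest point to $x$ in $Z$, and set $H_n=\Hess f(\pi(X_n))$. Then $H_n\in\cH_\bullet$ by Lemma~\ref{lem:hess}. Take $\eta$ and $(W_n)$ from Proposition~\ref{prop:step}. There is $s>0$ such that, whenever $y\in Z$ and $|x-y|\le s$, we have $\|\Hess f(x)-\Hess f(y)\|\le\eta$ and, in case $\circ$, the PL-inequality holds at $x$. Choose $\ell>0$ so that both $\sqrt\ell/\eta$ and the supremum in \eqref{eq:dist} are at most $s/4$.

Then $\IB_n$ occurs on $\IA_n\cap\{e_n\le\ell\}$. On $\IA_n\cap\{\hat e_n\le\ell\}$ we have $|X_{n+1}-\pi(X_n)|\le s/2$ and hence $|\pi(X_{n+1})-\pi(X_n)|\le s$, so $\IC_{n+1}$ occurs. Therefore, on $\IA_n$,
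\[
\E[\1_{\IC_{n+1}^c}W_{n+1}|\cF_n]\le K\,\E[\1_{\{\hat e_n>\ell\}}\hat e_n|\cF_n]\le K\,\E[\hat e_n^p|\cF_n]\le Ke_n^p,
\]
where we used \eqref{eq:e} and \eqref{eq:mom}. With \eqref{eq:step}, we obtain on $\IA_n\cap\{e_n\le\ell\}$
\[
\E[W_{n+1}|\cF_n]+c_0e_n\le\rho W_n+Ke_n^p .
\]
This also holds on $\IA_n\cap\{e_n>\ell\}$, where the left-hand side is at most $Ke_n\le K\ell^{1-p}e_n^p$. By Lemma~\ref{lem:mom},
\[
\E[\1_{\IA_{n+1}}W_{n+1}]+c_0\E[\1_{\IA_n}e_n]\le\rho\,\E[\1_{\IA_n}W_n]+K\beta^n .
\]
Multiplying by $\rho^{-n-1}$ and summing gives $\sum_n\rho^{-n}\E[\1_{\IA_n}e_n]<\infty$.
\end{proof}

\subsection{The choice of hyperparameters}

We use the factorization $\alpha\lambda_\pm=(1\pm\sqrt\rho)(1\pm\beta/\sqrt\rho)$.

\begin{proof}[Proof of Corollary~\ref{cor:tune}]
(i): Let $\rho=e^{-m\gamma}$ with $0<m<\mu$. As $\gamma\to0$,
\[
\lambda_-\to\tfrac14m(2\mu-m),\qquad\gamma^2\lambda_+\to4,\qquad\gamma k\to\frac1{\mu-m}.
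\]
If $m<m(\mu)$, the first limit is less than $L$, so \eqref{eq:R} holds for $(l,c)=(L,C_L)$ and small $\gamma$. If $m>m(\mu)$, it exceeds $L$, so \eqref{eq:R} fails for $(l,c)=(L,L)$ and small $\gamma$. Since $1-\gamma\mu\le\rho_\circ\le\rho_*$, the claim follows.

(ii): Here $\beta=1-1/N$. Let $\rho=1-1/(2N)$ and $\lambda\in[L,C_L]$, so that $x=\alpha\lambda\in[N^{-2},1]$. By \eqref{eq:prod}, condition \eqref{eq:R} for $l=c=\lambda$ is equivalent to
\[
2(1+\beta)-x-\frac{(1-\rho)(1-\beta^2/\rho)}x>\alpha\sigma k .
\]
As $(1-\rho)(1-\beta^2/\rho)\le(1+\beta)/(2N^2)$, the left-hand side is at least $(1+3\beta)/2$. As $k\le2N$ and $\alpha\sigma\le(N-1)/N^2=\beta/N$, the right-hand side is at most $2\beta<(1+3\beta)/2$.

(iii): We may assume $\rho_\circ<1$. Let $\rho=r^2\in(\rho_\circ,1)$ with $r>0$. Then $0<\lambda_-<L\le C_L<\lambda_+$ and $\beta/r<r$, so
\[
\kappa<\frac{\lambda_+}{\lambda_-}\le\Bigl(\frac{1+r}{1-r}\Bigr)^2\le\frac{16}{(1-\rho)^2}.
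\]
If $\beta=0$, then $\kappa<\frac{1+r}{1-r}\le\frac4{1-\rho}$. Next, we use \eqref{eq:R} with $l=c=L$ and maximize a quadratic polynomial in $1/L$:
\[
\frac\sigma L<\frac{(1-\lambda_-/L)(\lambda_+/L-1)}k\le\frac{(\lambda_+-\lambda_-)^2}{4k\lambda_+\lambda_-}=\frac{2(\rho^2-\beta^2)}{(1-\rho)(\rho-\beta^2)}\le\frac2{1-\rho}.
\]
Hence $(1-\rho)N\le6$, and $(1-\rho)(\kappa+\sigma/L)\le6$ if $\beta=0$. Now let $\rho\downarrow\rho_\circ$.
\end{proof}

\section{Worst-case objective functions and noise}\label{sec:sharp}

In this section we show that the rates and thresholds cannot be improved. Fix $\gamma,\mu,L,C_L,\sigma$. An \emph{example} consists of a function $f$, a set $\cD$ and a scheme \eqref{eq:MSGD} with deterministic starting values that satisfy the standing assumptions, such that surely $X_n\in\cD$ and $|D_{n+1}|^2\le\sigma f(X_n)$ for all $n$. In particular, \eqref{eq:mom} holds for every $p$ with $\sigma_p=\sigma^p$.

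\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] If $\rho_\bullet<1$, there is an example with a positive definite quadratic $f$ in dimension at most four such that $f(X_0)>0$ and $f(X_n)=\rho_\bullet^nf(X_0)$ for all $n$. In case $\circ$, the PL-inequality holds everywhere.
\item[(ii)] If $\sigma\ge\sigma_*$ or $\alpha C_L\ge4(1-\beta)$, there is an example with $f(X_n)\ge f(X_0)>0$ for all $n$.
\item[(iii)] There is a universal constant $K_1$ such that, if $\kappa\ge K_1$, $\alpha C_L\le1+\beta$ and $\sigma\ge K_1\sigma_*$, there is an example with $f\in C^\infty$, $\cD=\R^4$ and $f(X_n)=f(X_0)>0$ for all $n$.
\end{enumerate}
\end{theorem}

By \eqref{eq:thr} and Theorem~\ref{thm:local}, interior minima of $C^2$-functions are locally stable for all $\sigma<\kappa\sigma_*$. Part~(iii) shows that global convergence needs noise that is smaller by a factor of order $\kappa$, even for smooth functions that satisfy the PL-inequality everywhere.

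The constructions use noise that is orthogonal to the position and the velocity. This makes the loss deterministic.

\begin{lemma}\label{lem:orth}
Let $\beta<\rho\le1$ and $\lambda_-<c<\lambda_+$. There is an MSGD scheme $(Y_n)$ for the function $\frac c2|y|^2$ on $\R^3$, with deterministic starting values, such that surely
\[
|Y_n|^2=\rho^n,\qquad|D_{n+1}|^2=\frac{(c-\lambda_-)(\lambda_+-c)}{2k}\,\rho^n,\qquad n\in\N_0 .
\]
\end{lemma}

\begin{proof}
With $Y_{-1}=Y_0-\gamma V_0$, the recursion is $Y_{n+1}=t_cY_n-\beta Y_{n-1}+\alpha D_{n+1}$. We maintain the relations
\[
|Y_{n-1}|^2=\rho^{n-1},\qquad|Y_n|^2=\rho^n,\qquad\langle Y_n,Y_{n-1}\rangle=\frac{t_c\rho^n}{\rho+\beta}.
\]
They can be met for $n=0$, since $t_c^2/(\rho+\beta)^2<1/\rho$ by \eqref{eq:prod}. Given $Y_{n-1}$ and $Y_n$, choose measurably a vector of the prescribed length that is orthogonal to both. Let $D_{n+1}$ be this vector times an independent fair sign. Then, by \eqref{eq:Sl},
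\begin{align*}
\langle Y_{n+1},Y_n\rangle&=t_c\rho^n-\frac{\beta t_c\rho^n}{\rho+\beta}=\frac{t_c\rho^{n+1}}{\rho+\beta},\\
|Y_{n+1}|^2&=\Bigl(t_c^2\,\frac{\rho-\beta}{\rho+\beta}+\frac{\beta^2}\rho+S(c)\Bigr)\rho^n=\rho^{n+1}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In each construction we take $\cD=\{|\nabla f|^2\ge2Lf\}$. In (i), $\cD$ can be made bounded by intersecting it with a large ball.

(i): First let $\sigma>0$, $L\le l\le c\le C_L$ and $\rho=R(l,c)<1$. Then $0<\lambda_-<l\le c<\lambda_+$ and $(l-\lambda_-)(\lambda_+-c)=\sigma ck$. On $\R\times\R^3$, set
\[
f(z,y)=\frac{\lambda_-}2z^2+\frac c2|y|^2,\qquad X_n=(z_0\rho^{n/2},Y_n),\qquad\lambda_-z_0^2=\frac{c(c-l)}{l-\lambda_-},
\]
with $(Y_n)$ from Lemma~\ref{lem:orth}. The first coordinate solves the noiseless recursion, because $t_{\lambda_-}=\sqrt\rho+\beta/\sqrt\rho$. We compute
\[
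2f(X_n)=\frac{c(c-\lambda_-)}{l-\lambda_-}\rho^n,\qquad|\nabla f(X_n)|^2=\Bigl(\frac{\lambda_-c(c-l)}{l-\lambda_-}+c^2\Bigr)\rho^n=2lf(X_n),
\]
and
\[
\frac{|D_{n+1}|^2}{f(X_n)}=\frac{(l-\lambda_-)(\lambda_+-c)}{ck}=\sigma .
\]
The choice $(l,c)=(L,C_L)$ gives $\rho_*$. A suitable choice of $l=c\in\{L,C_L\}$ gives $\rho_\circ$. In the latter case $z_0=0$, and after we delete the first coordinate the PL-inequality holds everywhere.

If $\sigma=0$, then \eqref{eq:R} says that the roots of $z^2-t_\lambda z+\beta$, for $\lambda\in\{l,c\}$, have modulus less than $\sqrt\rho$. Hence $\rho_*=\rho_\circ=|z|^2$ for one such root $z$ with $\lambda\in\{L,C_L\}$. Take $f(x)=\frac\lambda2|x|^2$ on the complex plane and $X_n=z^n$.

(ii): Suppose $\sigma\ge\sigma_*>0$. Take $(Y_n)$ from Lemma~\ref{lem:orth} with $\rho=1$ and $c=C_L$, and let
\[
f(z,y)=\frac{C_L(\kappa-1)}2\cos^2\Bigl(\frac z{\sqrt\kappa}\Bigr)+\frac{C_L}2|y|^2,\qquad X_n=(0,Y_n).
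\]
Then $\min f=0$ and $\|\Hess f\|\le C_L$. Moreover, $2f(X_n)=\kappa C_L$, $|\nabla f(X_n)|^2=C_L^2=2Lf(X_n)$ and $|D_{n+1}|^2=\sigma_*f(X_n)$.

If $\sigma_*\le0$, then $\alpha C_L\ge2(1+\beta)$, so $z^2-t_{C_L}z+\beta$ has a root $z\le-1$. Take $f(x)=\frac{C_L}2x^2$ and $X_n=z^n$ without noise.

If $\alpha C_L\ge4(1-\beta)$, put $s=(1-\beta)/(\alpha C_L)\le\frac14$. Let $f$ be the even, $1$-periodic function on $\R$ with $f(0)=0$ and $f'(x)=C_L\max(0,s-|x-s|)$ on $[0,\frac12]$. At $X_n=n-s$ we have $f'(X_n)=-(1-\beta)/\alpha$ and $f'(X_n)^2=2C_Lf(X_n)$. Thus $(X_n)$ solves the noiseless recursion with $U_n\equiv1$, and $f(X_n)$ is a positive constant.

(iii): Fix a smooth function $\omega$ on $[0,\infty)$ that equals $\pi/2$ near $0$ and vanishes on $[\frac14,\infty)$. For $(z,y)\in\R\times\R^3$, write $s=|y|-1$ and
\[
\chi(z,y)=z\cos\omega(z^2+s^2)+s\sin\omega(z^2+s^2).
\]
Outside the compact set $\{z^2+s^2\le\frac14\}$, which does not meet $\{y=0\}$, we have $\chi=z$. So $\chi$ is smooth. On this compact set $|\chi|\le\frac12$, and $\chi=s$ near the sphere $\{z=s=0\}$. In polar coordinates $(\varrho,\varphi)$ for $(z,s)$, we have $\chi=\varrho\cos(\varphi-\omega(\varrho^2))$. For $\varrho>0$, the radial derivative is $\pm1$ wherever the angular derivative vanishes. Hence $\chi$ has no critical points, and there is $J\ge1$ with $J^{-1}\le|\nabla\chi|\le J$ and $\|\Hess\chi\|\le J$.

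Let $K_1=6J^4$, $T=\kappa/(3J^4)\ge1$ and $f=\frac12LJ^2(T+\chi)^2$. Then $\min f=0$ and
\[
|\nabla f|^2=2LJ^2|\nabla\chi|^2f\ge2Lf,\qquad\|\Hess f\|\le LJ^2(J^2+2TJ)\le C_L .
\]
On the sphere, $\nabla f(0,y)=(0,cy)$ and $f=cT/2$, where $c=LJ^2T\le C_L\le\lambda_+(1)/2$. With $(Y_n)$ from Lemma~\ref{lem:orth} for $\rho=1$, the process $X_n=(0,Y_n)$ stays on the sphere and is therefore an MSGD scheme for $f$. Finally,
\[
\frac{|D_{n+1}|^2}{f(X_n)}=\frac{\lambda_+(1)-c}{k(1)T}\le\frac{6J^4(\lambda_+(1)-C_L)}{\kappa\,k(1)}=K_1\sigma_*\le\sigma.\qedhere
\]
\end{proof}

\begin{remark}
In \cite{GK} the set $\cD$ is open. This restriction changes neither the worst-case rate nor the value of the noise threshold. If $L=C_L$, the examples for $\rho_*$ and $\sigma_*$ can be chosen to satisfy the PL-inequality everywhere. If $L<C_L$, apply Theorem~\ref{thm:sharp} with $L$ replaced by a slightly larger $l$, and take $\cD=\{|\nabla f|^2>2Lf\}$. This covers every $\sigma>\sigma_*$. It also gives the rates $R(l,C_L)$, which tend to $\rho_*$ as $l\downarrow L$. Indeed, for $\beta<\rho<\rho_*$, strict monotonicity shows that one of the inequalities in \eqref{eq:R} is strictly reversed at $(L,C_L)$, and this persists for $l$ near $L$.
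\end{remark}

\begin{remark}\label{rem:nondiff}
Theorem~\ref{thm:as}(b) fails without differentiability of $\nabla f$ at the limit. Let $\sigma=0$, $L<C_L$ and $\mu^2>4L$. For small $\gamma$, \eqref{eq:S} holds and $\lambda_-(\rho_*)=L$. For $\rho\in(\rho_*,1)$, put $\lambda=\lambda_-(\rho)$, $\omega=4\pi/|\log\rho|$ and
\[
f(x)=x^2\Bigl(\frac{\lambda^2}{2L}+\frac{\lambda(L-\lambda)}{\omega L}\sin(\omega\log|x|)\Bigr),\qquad f(0)=0 .
\]
As $\rho\downarrow\rho_*$, we have $f''\to L$ uniformly on $\R\setminus\{0\}$. So for $\rho$ close to $\rho_*$, $f$ is non-negative and $f'$ is $C_L$-Lipschitz. At $X_n=\rho^{n/2}$ we have $f'(X_n)=\lambda X_n$ and $f'(X_n)^2=2Lf(X_n)$. Hence $(X_n)$ is an example that converges with the slower rate $\rho$.
\end{remark}

\end{document}
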